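# Random linesearches with extrapolation reach limiting stationary points of tame Lipschitz functions and local minimizers of piecewise affine ones

Claude

*Autonomous unpublished manuscript*

**Abstract**

The derivative-free algorithm DFN$_{simple}$ of Fasano, Liuzzi, Lucidi and Rinaldi minimizes a Lipschitz function over a box by projected linesearches with extrapolation. Its known guarantee is Clarke–Jahn stationarity, which can hold at points around which the slope is bounded away from zero. We ask whether the algorithm can really be attracted by such points. We take at least two variables and independent, uniformly distributed directions, and we omit the optional improvement step. For Lipschitz semialgebraic (or o-minimally definable) functions, convex functions, $C^1$ functions and their compositions, we prove that almost surely every accumulation point is limiting (Mordukhovich) stationary. For every continuous piecewise affine function, with no convexity or nondegeneracy assumption, we prove that almost surely the whole sequence converges R-linearly to a local minimizer. Both results extend to nonlinear constraints of the same classes through an exact penalty with a small parameter, provided the constraint violation has slope bounded away from zero at infeasible points.

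*Key words:* Derivative-free optimization, Extrapolation, Limiting subdifferential, Piecewise affine functions, Linear convergence

## 1. Introduction

This paper concerns the problem

$$\min f(x)\quad s.t.\quad g(x)\le 0,\quad l\le x\le u,$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are locally Lipschitz, $n\ge2$, the bounds $l<u$ are finite, and only function values are available.

In [2], dense sets of polling directions are used to reach Clarke stationary points. In [8], dense directions are combined with a projected linesearch that keeps enlarging the step while a sufficient decrease test holds. This extrapolation is credited there with making all limit points Clarke–Jahn stationary. The report [8] requires the directions to be dense along every convergent subsequence of iterates. That cannot hold literally, since one may pass to a subsequence along which the directions converge. The journal version [9] states the result for those subsequences along which density does hold.

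In [18], a related random linesearch is shown to have only Clarke stationary accumulation points, almost surely. In [17], Clarke stationarity and complexity bounds for Goldstein stationarity are obtained for a stochastic method with bounded extrapolation. In [14], it is shown that direct search with too few random directions may fail to converge.

Clarke stationarity can be very weak. Nesterov's function

$$\tfrac14|x_1-1|+\sum_{i=1}^{n-1}\big|x_{i+1}-2|x_i|+1\big| \tag{1}$$

has $2^{n-1}$ Clarke stationary points, of which only the global minimizer is limiting stationary [12]. Whether the others actually attract optimization algorithms is asked in [12].

Stronger guarantees are known for algorithms that keep sampling a ball of *fixed* radius. A covering step gives local minimizers [1], and a random probe gives directional stationarity [10]. Local minimizers of piecewise affine functions can also be computed from an explicit representation of the function [11]. Linear convergence of random linesearches is known for smooth strongly convex functions [20].

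In this work, we ask what the extrapolation of [8] achieves with no added sampling, although all its trial steps tend to zero. We use independent uniform directions, and we call the algorithm *plain* when its optional improvement step is omitted.

In the first part of the paper, we treat bound constraints and prove two main results.

- Suppose $f$ is a composition of $C^1$, convex and locally Lipschitz definable maps. Then almost surely every accumulation point is limiting stationary (Proposition 3.4). The optional step is allowed if it is skipped with probability bounded away from zero. The conclusion cannot be improved to directional stationarity (Example 3.5).
- Suppose $f$ is continuous and piecewise affine. Then the plain algorithm almost surely converges R-linearly to a local minimizer (Proposition 3.9). In particular, it converges linearly to the global minimizer of (1) on any box whose interior contains the initial sublevel set.

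To our knowledge, neither conclusion was known for this algorithm. The first is weaker than those of [1, 10], but needs no probe of fixed radius. The second gives both local minimality and a linear rate from function values alone.

The argument for Clarke stationarity in [18] needs one favorable direction. Here that is not enough, because descent paths may bend arbitrarily close to the current point. We show that, seen from any point, our functions look like cones outside a bounded number of scales. One extrapolation crosses a whole conical range of scales. Hence a *bounded* number of favorable directions restores a stepsize of fixed length, however small it has become.

In the second part, we pass to nonlinear constraints by means of the exact penalty of [8].

Section 2 introduces the function class. Sections 3 and 4 treat bound and nonlinear constraints, respectively. Section 5 lists the limits of the results, and an Appendix contains the proof of Proposition 2.3.

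As for notation, $X=\{x:l\le x\le u\}$, $[y]$ is the projection of $y$ onto $X$, and $\|\cdot\|$ is the Euclidean norm. We write $L>0$ for a Lipschitz constant of $f$ on $X$. The function $\hat f(y)=f([y])$ is then $L$-Lipschitz on $\mathbb R^n$. The limiting subdifferential is $\partial_L$, and $\iota_X$ and $N_X$ are the indicator function and normal cone of $X$. The letter $C$ denotes deterministic constants that may change from line to line.

## 2. Preliminary results

The *slope* of $f$ at $x\in X$ is

$$|\nabla f|(x)=\limsup_{X\ni y\to x}\frac{\max\{0,f(x)-f(y)\}}{\|x-y\|}.$$

**Definition 2.1.** *A point $\bar x\in X$ is* limiting stationary *if there are points $y_j\in X$ with $y_j\to\bar x$ and $|\nabla f|(y_j)\to0$.*

This is equivalent to $0\in\partial_L(f+\iota_X)(\bar x)$, and the equivalence holds with any closed set in place of $X$ [6, 15]. It implies Clarke–Jahn stationarity, since a negative Clarke–Jahn derivative along a feasible direction bounds the slope from below near $\bar x$.

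We need a version of semismoothness [16] that controls all scales at once.

**Definition 2.2.** *Let $F:\mathbb R^n\to\mathbb R^q$ be locally Lipschitz. An interval $I\subset(0,\infty)$ is* $\omega$-conical *at $z$ if, for every unit vector $e$, there is $\psi(e)\in\mathbb R^q$ such that $\varphi(t)=F(z+te)-F(z)$ satisfies*

$$\|\varphi(t)/t-\psi(e)\|\le\omega\ \text{ for all }t\in I,\qquad \|\varphi'(t)-\psi(e)\|\le\omega\ \text{ for a.e. }t\in I.$$

*The interval is* short *if $\sup I\le2\inf I$. The map $F$ is* quantitatively semismooth (QS) *if for all $\omega,M>0$ there is an integer $\Lambda$ with the following property. For every $z$ with $\|z\|\le M$, the interval $(0,M]$ can be partitioned into at most $\Lambda$ intervals, each short or $\omega$-conical at $z$.*

The partition depends on $z$, but $\Lambda$ does not.

**Proposition 2.3.** *Maps of class $C^1$, finite convex functions, and locally Lipschitz functions definable in an o-minimal structure on the real field are QS. Tuples and compositions of QS maps are QS.*

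**Proof.** See Appendix A. □

Thus the class contains locally Lipschitz semialgebraic functions and differences of convex functions. It is closed under sums, products, maxima and minima. The definable case is a uniform version of the theorem of [3]. The idea of counting exceptional scales comes from quantitative differentiation [4].

The next lemma is a standard argument of Ekeland type (see [15]).

**Lemma 2.4.** *Let $x\in X$ and $a,c>0$. Assume that*

$$|\nabla f|(y)>2c\quad\text{for all }y\in X\text{ with }\|y-x\|\le a\text{ and }f(y)\le f(x). \tag{2}$$

*Then a unit vector $v$ exists with $x+av\in X$ and $f(x+av)\le f(x)-2ca$.*

**Proof.** Let $y$ minimize $f(y)+2c\|y-x\|$ over the points of $X$ with $\|y-x\|\le a$. Then $f(y)\le f(x)-2c\|y-x\|$. If $\|y-x\|<a$, minimality gives $|\nabla f|(y)\le2c$, which contradicts (2). □

## 3. The bound-constrained case

In this section the problem is $\min\{f(x):x\in X\}$.

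### 3.1. The algorithm

Fix $\gamma>0$ and $\delta,\theta\in(0,1)$. A step $t>0$ is *acceptable* at $x$ along $d$ if

$$\hat f(x+td)\le f(x)-\gamma t^2 .$$

The following is the algorithm of [8], with $a_k$ denoting the tentative stepsize.

> **Algorithm DFN$_{simple}$**
>
> **Data.** $x_0\in X$, $a_0>0$.
>
> **For** $k=0,1,\dots$
>
> 1. Take a unit direction $d_k$.
> 2. If $a_k$ is acceptable at $x_k$ along neither $d_k$ nor $-d_k$, set $\alpha_k=0$, $\tilde x_k=x_k$ and $a_{k+1}=\theta a_k$.
> 3. Otherwise the iteration is *successful*. Let $\tilde d_k$ be the first of $d_k,-d_k$ along which $a_k$ is acceptable. Set $\alpha_k=a_k$, and replace $\alpha_k$ by $\alpha_k/\delta$ as long as $\alpha_k/\delta$ is acceptable along $\tilde d_k$. Set $\tilde x_k=[x_k+\alpha_k\tilde d_k]$ and $a_{k+1}=\alpha_k$.
> 4. (Optional step.) Choose $x_{k+1}\in X$ with $f(x_{k+1})\le f(\tilde x_k)$.

The algorithm is *plain* if $x_{k+1}=\tilde x_k$ for all $k$. Let $\mathcal H_k$ be the history just before $d_k$ is drawn.

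**Assumption 1.** *Each $d_k$ is uniform on the unit sphere and independent of $\mathcal H_k$. Moreover, $\mathbb P(x_{k+1}=\tilde x_k\mid\mathcal H_k,d_k)\ge p_0$ for a constant $p_0>0$.*

**Assumption 2.** *The function $\hat f$ is QS.*

Assumption 1 permits coordinate searches or model steps at Step 4, provided an independent coin suppresses them with probability $p_0$. Assumption 2 holds whenever $f$ is QS, because the projection is semialgebraic. Estimates conditional on $\mathcal H_k$ will also be used at stopping times.

**Lemma 3.1.** *On every run, $\sum_k a_k^2\le C$, and the first $k$ linesearches use at most $C(k+1)$ function values.*

**Proof.** We have $\gamma\sum_k\alpha_k^2\le f(x_0)-\min_Xf$ and $a_{k+1}^2\le\theta^2a_k^2+\alpha_k^2$. This gives the first claim. If the first $k$ iterations enlarge the step $j$ times in total, they use at most $3k+j+1$ values. Also $a_0\theta^k\delta^{-j}\le a_k\le C$, so $j\le C(k+1)$. □

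We call iteration $k$ *$c$-productive* if $x_{k+1}=\tilde x_k$ and one of the following holds:

- $\alpha_k\ge a_k/\delta$;
- $\alpha_k=a_k$ and $f(x_{k+1})\le f(x_k)-ca_k$.

Both alternatives are needed, since extrapolation may pass over a good point and lose nearly all of the decrease. Suppose that

$$\gamma a_k\le c\quad\text{and}\quad \hat f(x_k+a_kv)\le f(x_k)-2ca_k\ \text{ for some unit vector }v. \tag{3}$$

Then every $d_k$ within distance $c/L$ of $v$ makes the iteration $c$-productive, provided Step 4 is skipped. So under (3) a $c$-productive iteration has conditional probability bounded away from zero.

### 3.2. Convergence to limiting stationary points

We first show that a conical range of scales can be crossed along a single ray.

**Lemma 3.2.** *Let Assumption 2 hold and let $c\in(0,L]$. There are $\omega,c_1>0$ and $B\ge\delta^{-2}$ with the following property. Let $x,z\in X$ and $a>0$ satisfy (2), $f(x)\le f(z)$, and*

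$$\|x-z\|\le S:=\frac a{1-\delta}+\frac{f(z)-f(x)}c .$$

*Assume that $BS\le T\le1$ and that $[S/B,2T]$ is $\omega$-conical for $\hat f$ at $z$. Then a unit vector $d^*$ exists such that*

$$\hat f(x+td^*)\le f(x)-2c_1t\qquad\text{for all }t\in[a,T].$$

**Proof.** Put $R=\|x-z\|$, $A=2/(1-\delta)$ and $\Delta=f(z)-f(x)\in[0,LR]$. Note that $R+t\le2T$ for $t\le T$. We distinguish two cases.

*1) $R>Aa$.* Then $R\le S\le R/2+\Delta/c$. Hence $\Delta\ge cR/2$ and $S\le(1/2+L/c)R$. For large $B$, the interval $[R,R+T]$ therefore lies in the conical interval.

Take $d^*=(x-z)/R$ and $\varphi(t)=\hat f(z+td^*)-f(z)$. Since $\varphi(R)/R\le-c/2$, we have $\varphi'\le-c/2+2\omega$ a.e. on $[R,R+T]$. If $\omega\le c/8$, integration gives $\hat f(x+td^*)\le f(x)-ct/4$.

*2) $R\le Aa$.* Then $a\le S\le A(1/2+L/c)a$. The radial direction need not descend now, so we tilt it.

Put $\lambda_0=1/(A+2)$. Definition 2.2, applied at $x$ with tolerance $c/2$, gives a partition of $(0,1]$ into at most $\Lambda_0$ intervals, with $\Lambda_0$ independent of $x$. Consider the disjoint intervals $[\lambda_0s,s]$ with $s=(\lambda_0/2)^ia$, $i=0,\dots,\Lambda_0$. One of them contains no endpoint of the partition. It is not short, so it is $(c/2)$-conical at $x$. Fix this $s$. It satisfies $s_0a\le s\le a$, where $s_0=(\lambda_0/2)^{\Lambda_0}$.

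Lemma 2.4 gives a unit vector $v$ with $\hat f(x+sv)\le f(x)-2cs$. By conicality at $x$, we get $\hat f(x+\lambda sv)\le f(x)-c\lambda s$ for $\lambda\in[\lambda_0,1]$. With $w_\lambda=x-z+\lambda sv$, this reads

$$\hat f(z+w_\lambda)-f(z)\le-\Delta-c\lambda s. \tag{4}$$

In particular, $c\lambda_0s_0a/L\le\|w_\lambda\|\le(A+1)a$.

Take $d^*=w_1/\|w_1\|$. Given $t\in[a,T]$, let $\tau=t/\|w_1\|$ and $\lambda=\tau/(1+\tau)$. Then $\tau\ge t/((A+1)a)\ge1/(A+1)$, so $\lambda\in[\lambda_0,1]$. Moreover,

$$x+td^*=z+(1+\tau)w_\lambda .$$

For large $B$, both $\|w_\lambda\|$ and $(1+\tau)\|w_\lambda\|$ belong to $[S/B,2T]$, the latter being at most $R+t$. Conicality at $z$, inequality (4) and the bound $1+\tau\le(A+2)\tau$ give

$$\hat f(x+td^*)-f(z)\le(1+\tau)\big(-\Delta-c\lambda s+2\omega\|w_\lambda\|\big)\le-\Delta-\tau a\big(cs_0-2\omega(A+2)^2\big).$$

Since $s_0$ does not depend on $\omega$, we may require $\omega\le cs_0/(4(A+2)^2)$. Then $\hat f(x+td^*)\le f(x)-cs_0t/(2A+2)$. □

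The next proposition is the key step. Its constants do not depend on the current stepsize.

**Proposition 3.3.** *Let Assumptions 1 and 2 hold and let $c\in(0,L]$. There are an integer $N\ge1$ and $p,\eta,r_0>0$ with the following property. If $r\in(0,r_0]$ and (2) holds with $(x_k,r)$ in place of $(x,a)$, then*

$$\mathbb P\Big(\max_{0\le j\le N}a_{k+j}\ge\eta r\ \Big|\ \mathcal H_k\Big)\ge p .$$

**Proof.** Take $\omega,c_1,B$ from Lemma 3.2 and let $r_0=\min\{1,c/\gamma,c_1/\gamma\}$. Renumber so that $k=0$, and put

$$z=x_0,\qquad S_j=\frac{a_j}{1-\delta}+\frac{f(z)-f(x_j)}c .$$

A $c$-productive iteration satisfies $S_{j+1}-S_j\ge\alpha_j\ge a_j$. Indeed, if $\alpha_j\ge a_j/\delta$, the first term of $S_j$ grows by at least $\alpha_j$. Otherwise the second term does.

Suppose that iterations $0,\dots,j-1$ are $c$-productive. Then $\|x_j-z\|\le\sum_{i<j}\alpha_i\le\min\{S_j,\,ja_j\}$. Hence, with $C_0=1/(1-\delta)+L/c$,

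$$\|x_j-z\|\le S_j\le C_0(j+1)a_j. \tag{5}$$

If iteration $j$ is also $c$-productive, it follows that

$$S_{j+1}\ge\Big(1+\frac1{C_0(j+1)}\Big)S_j. \tag{6}$$

Partition $(0,r]$ into at most $\Lambda$ intervals that are short or $\omega$-conical at $z$. Define the *core* of a conical interval with endpoints $r_1<r_2$ as the possibly empty interval $(Br_1,r_2/(3B))$. What remains of $(0,r]$ after removing the cores is a union of at most $2\Lambda$ intervals, each with ratio of endpoints at most $3B^2$. We call these *transition intervals*.

As long as $S_j\le r/2$, (5) shows that (2) holds at $(x_j,a_j)$. We then prescribe the outcome of iteration $j$ as follows.

- *If $S_j$ is in a transition interval,* we require a $c$-productive iteration. Condition (3) holds by Lemma 2.4.
- *If $S_j$ is in a core,* we set $T=r_2/3$ and require $x_{j+1}=\tilde x_j$ and $\alpha_j\ge\delta T$. By Lemma 3.2, all steps in $[a_j,T]$ are acceptable along every direction within $c_1/L$ of $d^*$, so such directions give $\alpha_j\ge\delta T$. The iteration is $c$-productive because $\delta T\ge\delta Ba_j\ge a_j/\delta$. Also $S_{j+1}\ge\delta T\ge T/B$, so $S_{j+1}$ lies beyond the core.

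Each prescribed outcome has conditional probability at least a constant $p_1>0$.

Under these outcomes $S_j$ increases and visits each core at most once. The harmonic series diverges, so by (6) a transition interval entered at index $j$ is left by an index bounded in terms of $j$, $B$ and $C_0$. There are at most $3\Lambda$ intervals in all. Hence the first index with $S_j>r/2$ is at most some $N$ depending only on $\Lambda$, $B$ and $C_0$. At that index, (5) gives $a_j\ge r/(2C_0(N+1))$. The claim follows with $p=p_1^N$. □

We can now prove the first main result.

**Proposition 3.4.** *Let Assumptions 1 and 2 hold. For $c\in(0,L]$, let $X_c=\{y\in X:|\nabla f|(y)\le2c\}$. There is a constant $C_c$ such that*

$$\mathbb E\,\#\{k:\operatorname{dist}(x_k,X_c)>r\}\le C_c\,r^{-2}\qquad\text{for all }r\in(0,1].$$

*Almost surely, every accumulation point of $\{x_k\}$ is limiting stationary.*

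**Proof.** It suffices to treat $r\le r_0$. Proposition 3.3 applies whenever $\operatorname{dist}(x_k,X_c)>r$. Therefore

$$p\sum_k\mathbb P\big(\operatorname{dist}(x_k,X_c)>r\big)\le(N+1)\sum_k\mathbb P(a_k\ge\eta r)\le\frac{N+1}{\eta^2r^2}\,\mathbb E\sum_ka_k^2 ,$$

and Lemma 3.1 gives the bound. Letting $c$ and $r$ range over the rationals, we find that almost surely every accumulation point lies in the closure of every $X_c$. This is Definition 2.1. □

**Example 3.5.** The accumulation points need not be directionally stationary. On $X=[-1,1]^2$, let $f(s,s')=s^3$ for $s\ge0$ and $f(s,s')=s$ for $s<0$. Let $s_k$ be the first entry of $x_k$, and run the plain algorithm with $0<a_0\le s_0\le\min\{1,\delta\gamma/12\}$.

Suppose $a_k\le s_k\le s_0$. A step $t\le s_k$ is acceptable only if $\gamma t^2\le3s_k^2t$, which forces $t\le\delta s_k/4$. Hence $\alpha_k\le s_k/4$, and $0<a_{k+1}\le s_{k+1}\le s_k$. By induction $s_k>0$ for all $k$. Proposition 3.4 then gives $s_k\to0$ almost surely. At every point with $s=0$, the derivative along $(-1,0)$ equals $-1$.

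### 3.3. Linear convergence to local minimizers

From here to the end of Section 3, the algorithm is plain and Assumption 1 holds. Up to Proposition 3.9, $f$ is continuous and piecewise affine on $X$. This means that $X$ is a finite union of polytopes $P_i$, on each of which $f$ is affine. Then $\hat f$ is piecewise affine on $\mathbb R^n$, and Assumption 2 holds.

The polytopes have finitely many tangent cones, so the slope takes finitely many values. Fix $c\in(0,L]$ such that every nonzero slope exceeds $2c$, and take $N,p,\eta,r_0$ from Proposition 3.3. A point of zero slope minimizes $f$ on each $P_i$ containing it, and so is a local minimizer.

Let $\Sigma$ be the finite set consisting of the numbers $\min_{P_i}f$ and the values of the constant pieces of $\hat f$. By Proposition 3.4, $\lim_kf(x_k)\in\Sigma$ almost surely. Fix $\nu\in\Sigma$ and put

$$\rho_k=f(x_k)-\nu,\qquad E_\nu=\{\rho_k>0\text{ for all }k,\ \rho_k\to0\}.$$

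We say that the run *exits* when $\rho_k\le0$. Choose $\bar\rho\in(0,2Lr_0]$ such that $(\nu,\nu+\bar\rho]$ does not meet $\Sigma$.

We group iterations into *cycles*. A cycle starts with a gap $\rho=\rho_k\in(0,\bar\rho]$ and has the threshold $b=\eta\rho/(2L)$.

- Its first phase lasts while the tentative stepsize is at least $b$. A successful iteration in this phase ends the cycle.
- If the cycle has not ended in this way, a second phase of exactly $N$ iterations follows.

Let $\rho'$ be the gap at the end of the cycle. Let $Y$ be the maximum of $1$ and the ratios $\alpha_j/b$ over the iterations $j$ of the cycle with $\rho_{j+1}>0$.

**Lemma 3.6.** *There is $\kappa\in(0,1)$ such that, conditionally on the history at the start of a cycle,*

$$\mathbb P\big(\rho'\le(1-\kappa)\rho\big)\ge p/2,\qquad \mathbb P(Y>y)\le Cy^{-1/3}\quad(y\ge1). \tag{7}$$

**Proof.** Since $n\ge2$, a fixed nonzero linear form of a uniform unit vector falls in an interval of length $\ell$ with probability at most $C\ell^{1/2}$. Let $J\subset(\nu,\nu+\rho]$ be an interval. Only nonconstant pieces of $\hat f$ take values in $J$. Hence, for all $x$ and $t>0$,

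$$\mathbb P\big(\hat f(x\pm td_j)\in J\big)\le C(|J|/t)^{1/2}. \tag{8}$$

Summing over the possible steps $t=a_j\delta^{-i}\ge yb$, we obtain

$$\mathbb P\big(\alpha_j\ge yb,\ f(x_{j+1})\in J\mid\mathcal H_j\big)\le C\Big(\frac{|J|}{\max\{yb,a_j\}}\Big)^{1/2}.$$

In the first phase the $a_j$ form a geometric progression bounded below by $b$. The second phase has $N$ iterations. Thus

$$\mathbb P\big(\alpha_j\ge yb\text{ and }f(x_{j+1})\in J\text{ for some }j\text{ in the cycle}\big)\le C(1+\log y)\Big(\frac{|J|}{yb}\Big)^{1/2}. \tag{9}$$

The choice $J=(\nu,\nu+\rho]$ gives the bound on $Y$.

At the start of the second phase, (2) holds with radius $r=\rho/(2L)$, because the points concerned have values in $(\nu,\nu+\rho]$. By Proposition 3.3, this phase contains a step $\alpha_j\ge b$ with probability at least $p$. A success in the first phase is also such a step. So the cycle contains one with probability at least $p$.

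Now apply (9) with $y=1$ and $J=(\nu+(1-\kappa)\rho,\nu+\rho]$. The probability that such a step ends at a value in $J$ is at most $C\kappa^{1/2}$. This is at most $p/2$ for small $\kappa$. □

**Lemma 3.7.** *There is a deterministic $\beta\in(0,1)$ such that, almost surely on $E_\nu$, the sequence $\{x_k\}$ has a limit $x^*$ and $\|x_k-x^*\|=O(\beta^k)$.*

**Proof.** Run consecutive cycles $i=0,1,\dots$ from the first index with $\rho_k\in(0,\bar\rho]$, until the run exits. Let $\rho^{(i)},b_i,Y_i$ be their data, and put $\Gamma_i=\log(\rho^{(0)}/\rho^{(i)})$.

By (7), the variables $\log Y_i$ have bounded conditional second moments. We apply the strong law for martingale differences to them and to the indicators of $\{\rho^{(i+1)}\le(1-\kappa)\rho^{(i)}\}$. Almost surely on $E_\nu$, for all large $i$,

$$i\le C\,\Gamma_i,\qquad\sum_{j<i}\log Y_j\le Ci. \tag{10}$$

Cycle $j+1$ starts with stepsize at most $Y_jb_j$. Its number of iterations is therefore at most

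$$N+1+\frac{\log Y_j+\Gamma_{j+1}-\Gamma_j}{\log(1/\theta)} .$$

Summing and using (10), an iteration $k$ of cycle $i$ satisfies $k\le C\Gamma_i+O(1)$, where only the $O(1)$ term is random. Hence $\rho_k\le\rho^{(i)}=O(e^{-k/C})$. Finally, $\|x_{k+1}-x_k\|\le\alpha_k\le(\rho_k/\gamma)^{1/2}$ on $E_\nu$. □

It remains to exclude limits at the edge of a plateau. These are limiting stationary without being local minimizers. Let $W$ be the closure of $\{x\in X:f(x)<\nu\}$. A point with value $\nu$ is a local minimizer exactly when it is not in $W$.

**Lemma 3.8.** *The event $E=E_\nu\cap\{x_k\text{ converges to a point of }W\}$ has probability zero.*

**Proof.** Assume $W\ne\emptyset$. We show that $\mathbb P(E\mid\mathcal H_k)$ is bounded away from $1$ whenever $\rho_k>0$ and $a_k$ are small enough. On $E$ they are small for all large $k$. On the other hand, Lévy's zero–one law [7] gives $\mathbb P(E\mid\mathcal H_k)\to1$ almost surely on $E$. So this bound proves the lemma.

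Both quantities remain small until the run exits, because $\alpha_j\le(\rho_j/\gamma)^{1/2}$ whenever $\rho_{j+1}>0$.

*1) Iterates far from $W$.* Start consecutive cycles at $k$. Without exit, the iterates travel at most $NY_ib_i$ in cycle $i$. By (7), the conditional expectation of $Y_i^{1/4}$ is bounded, and the expectation of $(\rho^{(i)})^{1/4}$ decreases geometrically in $i$, where the gap is set to zero after exit. By subadditivity of $t\mapsto t^{1/4}$,

$$\mathbb E\Big[\Big(\sum_{j\ge k}\alpha_j\Big)^{1/4}\mathbf 1_{E_\nu}\ \Big|\ \mathcal H_k\Big]\le C\rho_k^{1/4}.$$

Markov's inequality gives a constant $K$ such that $\mathbb P(E\mid\mathcal H_k)\le1/2$ whenever $\operatorname{dist}(x_k,W)\ge K\rho_k$. We call such iterates *far*, and the other iterates with positive gap *near*.

*2) A descent path from a near iterate.* The set $W$ is the union of the polytopes $Q_i=P_i\cap\{f\le\nu\}$ with $\min_{P_i}f<\nu$. Let $x\in P_j$ be near, with small gap $\rho$, and choose $i$ with $\operatorname{dist}(x,Q_i)<K\rho$.

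Disjoint polytopes are at positive distance, so $P_j\cap Q_i\neq\emptyset$ when $\rho$ is small. Hoffman's bound [13] gives $\operatorname{dist}(x,P_j\cap Q_i)\le C\operatorname{dist}(x,Q_i)$. Hence there is $z\in P_j\cap Q_i$ with $\|x-z\|\le H\rho$, for a constant $H$. Let $w$ minimize $f$ on $Q_i$.

On the segment from $x$ to $z$, $f$ is affine and decreases at rate at least $1/H$. It is also affine on the segment from $z$ to $w$, and for small $\rho$ we have $f(z)-f(w)\ge(\nu-f(w))/2>0$. There are finitely many polytopes. So there are constants $c',r'>0$ such that $f$ decreases at rate at least $2c'$ along the broken line $x,z,w$, and such that $\|w-z\|\ge r'$ and $\|w-x\|\ge r'$. We may assume $\gamma r'\le c'/2$.

For a near iterate with stepsize $a\le r'$, this has two consequences.

(a) The broken line meets the sphere of radius $a$ about $x$, so (3) holds with $c'$. Thus a $c'$-productive iteration has probability bounded away from zero. It replaces the ratio $\rho/a$ by at most $\max\{\delta\rho/a,\ \rho/a-c'\}$.

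(b) Suppose $\rho/a\le c'/(LH)$, and let $d^*=(w-z)/\|w-z\|$. For $t\in[a,r']$,

$$\hat f(x+td^*)\le f(z+td^*)+LH\rho\le f(x)-c't .$$

Every direction within $c'/(2L)$ of $d^*$ then produces a step of at least $\delta r'$. The decrease is at least $\gamma(\delta r')^2$, which exceeds $\rho$ when $\rho$ is small. So the run exits.

*3) Conclusion.* By Proposition 3.3, with probability at least $p$ the run exits or reaches $\rho_j/a_j\le2L/\eta$ within $N$ iterations. While the iterates stay near, a bounded number of iterations of type (a) then brings this ratio below $c'/(LH)$. One iteration of type (b) then causes an exit. Hence, with probability at least a constant $p'>0$, the run exits or reaches a far iterate. By part 1), $\mathbb P(E\mid\mathcal H_k)\le1-p'/2$. □

We are ready for the second main result.

**Proposition 3.9.** *Let $f$ be continuous and piecewise affine on $X$, and let the plain algorithm satisfy Assumption 1. There is a deterministic $\beta\in(0,1)$ such that, almost surely, $\{x_k\}$ converges to a local minimizer $x^*$ of $f$ on $X$ and $\|x_k-x^*\|=O(\beta^k)$. In particular, almost every run comes within distance $\zeta$ of $x^*$ after $O(\log(1/\zeta))$ function evaluations, as $\zeta\to0$.*

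**Proof.** Almost surely $f(x_k)\to\nu$ for some $\nu$ in the finite set $\Sigma$. On $E_\nu$, Lemmas 3.7 and 3.8 apply.

Otherwise $f(x_k)=\nu$ for some $k$. Then no later iteration is successful, and the sequence is constant from $k$ on. Suppose $x_k$ is not a local minimizer. Its slope is then positive, so all sufficiently small steps are acceptable along some fixed open set of directions. Almost surely every tail of $\{d_j\}$ is dense in the sphere, and $a_j\to0$. A later iteration would thus be successful, a contradiction.

The evaluation count follows from Lemma 3.1. □

The rate also holds at sharp minimizers of piecewise smooth functions.

**Proposition 3.10.** *Let the plain algorithm satisfy Assumptions 1 and 2. Assume that, for $x\in X$ near $\bar x$, we have $f(x)\ge f(\bar x)+\mu\|x-\bar x\|$ with $\mu>0$, and $f(x)\in\{f_1(x),\dots,f_q(x)\}$ with $f_i\in C^1$. Then, almost surely on the event $x_k\to\bar x$, the convergence is R-linear.*

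**Proof.** Put $\nu=f(\bar x)$. On the event in question, an exit means that the sequence becomes constant. The proof of Lemma 3.7 uses only (7), so it suffices to verify (7) for cycles starting near $\bar x$. Before exit, steps are at most $(\rho/\gamma)^{1/2}$, and so the iterates stay within $\rho/\mu$ of $\bar x$.

Some interval $(0,r)$ is $(\mu/4)$-conical at $\bar x$. Moving radially towards $\bar x$ then shows that the slope is at least $\mu/2$ at nearby points other than $\bar x$. Proposition 3.3, with $c=\mu/5$, again gives a step $\alpha_j\ge b$ in the cycle with probability at least $p$.

Suppose a step $t$ is taken without exit. Some coordinate $i$ of the new iterate differs from $\bar x_i$. For small $\rho$ that coordinate is not at a bound, so $t|(d_j)_i|\le2\rho/\mu$. This has probability at most $C(\rho/t)^{1/2}$. Using this estimate in place of (8) gives the bound on $Y$.

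Fix $y$ with $\mathbb P(Y>y)\le p/4$. A cycle has a bounded number of possible steps in $[b,yb]$. Suppose one of them ends with gap in $((1-\kappa)\rho,\rho]$, where $\kappa<1/2$. If $\rho$ is small in terms of $\kappa$, then for some $i$

$$\nabla f_i(\bar x)^\top([x_j\pm td_j]-\bar x)\in[(1-2\kappa)\rho,(1+\kappa)\rho].$$

The left side is one of finitely many linear forms in $x_j\pm td_j-\bar x$, and it cannot be the zero form. As in (8), the total probability is at most $C\kappa^{1/2}$. Taking $\kappa$ so that this is at most $p/4$ proves (7). □

## 4. The nonsmooth nonlinearly constrained case

Let $\mathcal F=\{x\in X:g(x)\le0\}$. As in [8], we keep the bounds explicit and apply the algorithm to

$$Z_\varepsilon(x)=f(x)+\frac1\varepsilon h(x),\qquad h(x)=\sum_{i=1}^m\max\{0,g_i(x)\}.$$

We use the following slope condition, familiar from the theory of error bounds [15].

**Assumption 3.** *There is $\sigma>0$ such that $|\nabla h|(x)\ge\sigma$ for all $x\in X\setminus\mathcal F$.*

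By compactness, this holds if the Mangasarian–Fromovitz condition of [8] is imposed at every point of $X$. It also allows feasible sets with empty interior. For example, the complementarity constraint $\min\{x_1,x_2\}\le0$ with $l=0$ satisfies it with $\sigma=1$.

**Proposition 4.1.** *Let $f$ and $g$ be QS, let Assumption 3 hold, and let $0<\varepsilon<\sigma/L$. Apply the algorithm to $Z_\varepsilon$ under Assumption 1. Then the following hold almost surely.*

*(i) Every accumulation point $\bar x$ is feasible and satisfies $0\in\partial_L(f+\iota_{\mathcal F})(\bar x)$. Moreover, there are $\lambda_i\in[0,1/\varepsilon]$ with $\lambda_ig_i(\bar x)=0$ and*

$$0\in\partial_Lf(\bar x)+\sum_{i=1}^m\lambda_i\partial_Lg_i(\bar x)+N_X(\bar x). \tag{11}$$

*(ii) If $f$ and $g$ are piecewise affine and the algorithm is plain, then $\{x_k\}$ converges R-linearly to a local minimizer of $f$ on $\mathcal F$.*

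**Proof.** By Proposition 2.3, $Z_\varepsilon$ is QS. By Proposition 3.4, there are $y_j\to\bar x$ with $|\nabla Z_\varepsilon|(y_j)\to0$. At infeasible points, $|\nabla Z_\varepsilon|\ge\sigma/\varepsilon-L>0$. Hence $y_j\in\mathcal F$ for large $j$, and $\bar x\in\mathcal F$.

Since $Z_\varepsilon=f$ on $\mathcal F$, the slope of $f$ relative to $\mathcal F$ at $y_j$ is at most $|\nabla Z_\varepsilon|(y_j)$. This gives $0\in\partial_L(f+\iota_{\mathcal F})(\bar x)$. Inclusion (11) follows from $0\in\partial_L(Z_\varepsilon+\iota_X)(\bar x)$ by the sum and chain rules for Lipschitz functions [19, Corollary 10.9 and Theorem 10.49].

In case (ii), Proposition 3.9 gives R-linear convergence to a local minimizer of $Z_\varepsilon$ on $X$. This point is feasible by (i), so it is a local minimizer of $f$ on $\mathcal F$. □

Condition (11) implies the KKT condition of [8], in which each $\partial_L$ is replaced by its convex hull.

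## 5. Conclusions

With uniform random directions, the plain linesearch of [8] does more than its Clarke–Jahn theory indicates. On QS functions it almost surely accumulates only at limiting stationary points. On piecewise affine functions it almost surely converges linearly to a local minimizer. Both facts rest on the ability of one extrapolation to cross arbitrarily many scales.

The results are asymptotic and assume exact arithmetic. The constants produced by the proofs deteriorate quickly with the dimension, and we report no numerical experiments. We have not settled whether Proposition 3.4 holds for all Lipschitz functions, for Halton or Sobol directions, or for the algorithms CS-DFN and DFN$_{con}$ of [8] when their coordinate searches are never skipped.

## A. Quantitatively semismooth maps

**Proof of Proposition 2.3.** Fix $M$ and $\omega\in(0,1)$. Here $L\ge1$ is a Lipschitz constant on the bounded sets involved, and "bounded" means bounded uniformly for $\|z\|\le M$. It suffices to obtain $O(\omega)$-conical intervals. We may discard a bounded number of intervals with bounded ratio of endpoints, since each splits into a bounded number of short ones.

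*Maps of class $C^1$.* By uniform continuity of the derivative, a fixed interval $(0,r]$ is $\omega$-conical at every $z$. We discard the rest.

*A common step for convex and definable functions.* Put $q(t,e)=(F(z+te)-F(z))/t$. Then $|q|\le L$, and $q$ is $L$-Lipschitz in $e$. If $F$ is convex, $q(\cdot,e)$ is monotone. If $F$ is definable, $q(\cdot,e)$ has a number of monotone pieces that is bounded uniformly in $(z,e)$, by cell decomposition [5]. In both cases its total variation is bounded. Using a finite $(\omega/L)$-net of directions, we split $(0,2M]$ into a bounded number of intervals on which every $q(\cdot,e)$ oscillates by at most $3\omega$. It remains to compare $\varphi'(t)$ with $q(t,e)$.

*Convex functions.* Convexity gives

$$q(t,e)\le\varphi'(t)\le2q(2t,e)-q(t,e)$$

for a.e. $t$. Hence $|\varphi'(t)-q(t,e)|\le6\omega$ when $t$ and $2t$ lie in the same interval. The remaining values of $t$ lie in a bounded number of short intervals, which we discard.

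*Definable functions.* By the monotonicity theorem, $F$ has directional derivatives. Let $D_z$ be the set of $t\in(0,M]$ for which some unit vector $e$ satisfies

$$|F'(z+te;e)-q(t,e)|>\omega .$$

By definable choice, select such a vector $e(t)$, definably in $(z,t)$, and put $Q(t)=q(t,e(t))$. By cell decomposition [5], $D_z$ is a union of a bounded number of points and open intervals, on each of which $Q$ and the entries of $e$ are $C^1$ and monotone.

On such an interval $I$, differentiating $tQ(t)=F(z+te(t))-F(z)$ from the right gives $Q+tQ'=F'(z+te;e+te')$. Consequently

$$\omega<t|Q'(t)|+Lt\|e'(t)\| .$$

Dividing by $t$ and integrating, we get $\omega\log(\sup I/\inf I)\le2L+2nL$. Thus $D_z$ can be discarded.

*Tuples.* Take a common refinement of the partitions.

*Compositions.* Let $F$ and $G$ be QS. Partition $(0,M]$ for $F$ at $z$, and partition $(0,4LM]$ for $G$ at $F(z)$. Discard the short intervals of the first partition. Discard also every $t$ for which $[\omega t,3Lt]$ contains an endpoint of the second partition. What remains splits into a bounded number of intervals $I$. Each is $\omega$-conical for $F$, and $\bigcup_{t\in I}[\omega t,3Lt]$ is $\omega$-conical for $G$.

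Fix $I$ and a unit vector $e$. Write

$$\psi=\psi_F(e),\qquad w(t)=F(z+te)-F(z),\qquad \bar G(w)=G(F(z)+w)-G(F(z)).$$

If $\|\psi\|\le2\omega$, then $\|w(t)\|/t$ and $\|w'(t)\|$ are at most $3\omega$. So the value $0$ serves for $G\circ F$, with tolerance $3L\omega$.

Otherwise $\|w(t)\|$ and $t\|\psi\|$ both lie in $[\omega t,2Lt]$, and

$$\frac{\bar G(w(t))}t=\frac{\bar G(t\psi)}t+O(\omega)=\|\psi\|\,\psi_G\Big(\frac\psi{\|\psi\|}\Big)+O(\omega).$$

For a.e. $t\in I$ we have $w'(t)=w(t)/t+O(\omega)$. Hence $w(t+s)=(1+s/t)w(t)+O(\omega s)+o(s)$ as $s\downarrow0$. Integrating the derivative bound for $G$ along the ray through $w(t)$ gives

$$\bar G(w(t+s))-\bar G(w(t))=s\,\frac{\bar G(w(t))}t+O(\omega s)+o(s).$$

The last two displays show that $I$ is $O(\omega)$-conical for $G\circ F$ at $z$. □
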